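# Gradient Expansion in Normalized Residual Graph Attention Networks: Worst Case, Moments, and Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Kim (2024) control gradient expansion in residual graph neural networks by rescaling every weight matrix to Frobenius norm $c$. In a convolutional network with $L$ layers, this caps the expansion at $(1+c)^L$. They apply the same rule to graph attention networks (GATs), and we determine what it guarantees there. Fix a connected non-complete graph, a width of at least four, and $c>0$. Consider single-head residual GATs with attention vectors in the unit ball and an activation such as ReLU, LeakyReLU or the identity. We prove that the worst-case expansion over inputs in the unit ball is $(1+c)^{L^2/2}$, up to a factor $L^{O(L)}$. With Gaussian features and uniformly random parameters, the $p$-th moment is $(1+c)^{(p-1)L^2/2}$ up to such a factor, for every fixed $p\ge1$. The mean square is therefore superexponential, although the mean is at most exponential. For the identity activation and $c\to0$, we also show that the bound $O((1+c)^L)$ first fails at depth $(1+o(1))\log(1/c)/(qc)$, where $q$ is the second largest eigenvalue modulus of mean aggregation.

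## 1 Introduction

Residual connections are a standard way to deepen a graph neural network (GNN), but they have a cost in the backward pass. Park and Kim (2024) observe that the gradients of different nodes move apart rapidly with depth, which they call *gradient expansion*. They give an exponential upper bound for linear residual graph convolutional networks (GCNs), and they reduce its base through the normalization $W\leftarrow cW/\|W\|_F$. They also normalize residual GATs in this way, on the ground that attention matrices are row-stochastic. Their support for the attention case is experimental.

An exponential bound would indeed hold if the attention matrices were constants. However, attention depends on the features, and its derivative can be as large as the features themselves. Multiplying the resulting layerwise bounds gives roughly $(1+c)^{L^2/2}$. This product looks very pessimistic. Large features saturate the softmax, aggregation pulls nodes together, and the directions amplified by successive layers need not align.

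In this work, we show that the product is attained to leading order in the exponent. Our results concern single-head residual GATs with bounded attention vectors and fixed width at least four, on any fixed connected non-complete graph. The activation is 1-Lipschitz and equals the identity on positive numbers.

- The worst-case expansion on bounded inputs is $(1+c)^{L^2/2+O(L\log L)}$. The leading term does not depend on the graph (Theorem 1).
- At random initialization with Gaussian features, the $p$-th moment is $(1+c)^{(p-1)L^2/2+O(L\log L)}$ for each $p\ge1$. An exponential bound holds for the first moment and for no higher one (Theorem 2).
- For the identity activation and small $c$, the GCN bound holds up to a critical depth and fails just after it. This depth does depend on the graph (Theorem 3).

## 2 Related Work

Oono and Suzuki (2020) and Wu et al. (2023) prove exponential oversmoothing of representations in GCNs and GATs, and Chen et al. (2025) compute rates for linear residual networks. Keriven (2025) extends the backward analysis of Park and Kim to non-residual networks with smooth activations. He also notes that their contraction argument needs a correction, because symmetric normalization does not preserve constant vectors. We use none of their theorems.

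Kim et al. (2021) show that dot-product attention is not Lipschitz, because a node can attend evenly to values that are far apart. This is the one-layer mechanism that we iterate. Castin et al. (2024) give sharp local bounds for one layer. Dasoulas et al. (2021) observe gradient explosion in deep GATs and remove it by normalizing the scores. Gany et al. (2026) multiply layerwise bounds to study the stability of GATs under edge changes.

The closest result is due to Gu et al. (2026). They consider residual blocks whose values and Jacobians grow linearly with the input. They certify that gradients stay below a level $T$ up to a depth of about $\sqrt{2\log T/\log(1+c)}$. The upper half of our Theorem 1 is an instance of their argument. The lower half shows that this depth is optimal for GATs, including its leading constant. We know of no earlier lower bound of this order for GATs, and of no counterpart to Theorems 2 and 3.

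Analyses of initialization usually track second moments, both for GNNs (DeZoort and Hanin, 2023) and for transformers (Giorlandino and Goldt, 2025). In fully connected ReLU networks of fixed width, gradient moments grow at most exponentially with depth (Hanin and Nica, 2020). Theorem 2 shows that residual GATs behave differently.

## 3 Preliminary

### 3.1 Residual graph attention networks

Throughout, $G$ is a connected, undirected, non-complete graph on $N$ nodes. We write $\mathcal N_i$ for the neighborhood of $i$, including $i$. A feature matrix $X\in\mathbb R^{N\times d}$ has rows $x_i$, and $d\ge4$. Its columns are called *channels*, and $e_1,\dots,e_d$ are the standard basis row vectors.

A residual GAT layer (Veličković et al., 2018) maps $X$ to $X+\sigma(PXW)$, where

$$
P_{ij}=\frac{\exp s_{ij}}{\sum_{k\in\mathcal N_i}\exp s_{ik}},\qquad s_{ij}=\phi(x_iWb+x_jWa)\qquad (j\in\mathcal N_i),
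$$

and $P_{ij}=0$ for other $j$. Here $\phi$ is LeakyReLU with negative slope $\eta\in(0,1)$. The activation $\sigma$ is 1-Lipschitz and piecewise $C^1$, with $\sigma(t)=t$ for $t\ge0$. This covers the identity, ReLU, LeakyReLU and ELU.

Each layer has its own parameters. They are *admissible* if $\|W\|_F=c$ and $\|a\|,\|b\|\le1$. The features after $\ell$ layers are $X^{(\ell)}$.

Under *random initialization*, $X^{(0)}$ has standard Gaussian entries, each $W$ is a standard Gaussian matrix rescaled to Frobenius norm $c$, and each $a$ and $b$ is uniform on the unit ball. All of these are independent.

### 3.2 Similarity measure

Following Park and Kim, let $\mu(Z)=\|Z-\mathbf 1\mathbf 1^\top Z/N\|_F$. Let $J_\ell$ be the Jacobian of layer $\ell$, and let $J=J_{L-1}\cdots J_0$. Any loss $\mathcal L$ of the output satisfies $\partial\mathcal L/\partial X^{(0)}=J^\top(\partial\mathcal L/\partial X^{(L)})$. We therefore define the *expansion factor*

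$$
\Gamma=\max_{\|Z\|_F=1}\mu(J^\top Z)=\max\{\|J\Delta\|_F:\ \|\Delta\|_F=1,\ \mathbf 1^\top\Delta=0\}.
$$

Its supremum over admissible layers and inputs with $\|X^{(0)}\|_F\le1$ is denoted $\Gamma^*$. At a kink of $\phi$ or $\sigma$, backpropagation may use either one-sided derivative. Our upper bounds hold for every such choice, and our lower bounds occur at points of differentiability.

For comparison, a normalized residual GCN always has $\Gamma\le(1+c)^L$, since its aggregation matrix has spectral norm one.

## 4 Gradient Expansion under Attention

We start from the exact derivative of one layer. All proofs are in the appendix.

**Lemma 1.** *Let $\dot s_{ij}=\phi'(x_iWb+x_jWa)\,(\Delta_iWb+\Delta_jWa)$. Then*

$$
(J_\ell\Delta)_i=\Delta_i+\sigma'\big((PXW)_i\big)\odot\Big[(P\Delta W)_i+\frac12\sum_{j,k\in\mathcal N_i}P_{ij}P_{ik}(\dot s_{ij}-\dot s_{ik})(x_j-x_k)W\Big].
$$

We call the double sum the *attention term*. Without it, each layer would multiply the largest row norm of $\Delta$ by at most $1+c$, giving $\Gamma\le\sqrt N(1+c)^L$. The attention term is large when a node has two highly ranked neighbors with nearly equal scores and very different values. The first theorem shows that its effect can compound through almost all layers.

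**Theorem 1 (Worst-case expansion).** *Fix $G,d,\eta,\sigma$ as in Section 3, and fix $c>0$. As $L\to\infty$,*

$$
\log\Gamma^*=\frac{L^2}{2}\log(1+c)+O(L\log L).
$$

Hence no bound of the form $C^L$ holds for normalized residual GATs, even if $C$ may depend on the graph, the width and $c$. The next theorem shows that the configurations responsible also dominate the moments at initialization.

**Theorem 2 (Expansion at initialization).** *In the setting of Theorem 1, fix a real $p\ge1$. Under random initialization, as $L\to\infty$,*

$$
\log\mathbb E\,\Gamma^p=\frac{(p-1)L^2}{2}\log(1+c)+O(L\log L).
$$

*The same formula holds with $\mu(\partial\mathcal L/\partial X^{(0)})$ in place of $\Gamma$, where $\mathcal L=\frac12\|X^{(L)}-Y\|_F^2$ and $Y$ is an independent standard Gaussian matrix. Moreover, $\mathbb E\,\Gamma\le C^L$ for a constant $C$.*

Both lower bounds come from one event, whose probability is about the reciprocal of the expansion it causes.

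**Lemma 2.** *In the setting of Theorem 1, under random initialization and for large $L$, there is an event of probability at least $(1+c)^{-L^2/2}L^{-O(L)}$ on which $\|X^{(0)}\|_F\le1$ and $\Gamma\ge(1+c)^{L^2/2}L^{-O(L)}$.*

The construction uses the fact that a GAT layer ranks the nodes in one global order (Brody et al., 2022). We find an order in which one group of nodes attends mostly to itself, while all other nodes follow a common root. The difference between the two parts then grows at essentially the full rate $1+c$, whatever the spectral gap. The group also keeps a weight of order $1/L$ on the other part. At layer $\ell$, this near-tie has probability about $(1+c)^{-\ell}$ and multiplies the gradient by about $(1+c)^\ell$, up to powers of $L$.

> For every fixed $c$, a typical initialization has at most exponential expansion, while the mean square has exponent $L^2\log(1+c)$. At large depth, the second moment does not describe the typical gradient.

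## 5 How Deep Does the Lipschitz Constraint Remain Effective?

We now allow $c$ to be small and ask how long the GCN bound lasts. Let $P_0$ be mean aggregation, so $(P_0)_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$. Let $q$ be the largest modulus of its eigenvalues other than $1$. Our assumptions on $G$ give $0<q<1$.

**Theorem 3 (Critical depth).** *Let $\Lambda=c(1+qc)^L$. There are constants $\kappa,C>0$, depending only on $G,d,\eta$, such that the following hold for $0<c\le\kappa$.*

*(a) If $\Lambda\le\kappa$, then $\Gamma^*\le C(1+c)^L$.*

*(b) If $\sigma$ is the identity and $C\log(1/c)\le\Lambda\le1/c$, then $\Gamma^*\ge\exp(\kappa\Lambda)$.*

In the range of (b), the GCN bound $(1+c)^L$ is only polynomial in $1/c$. Taking $\Lambda$ near $\log^2(1/c)$ shows that, for the identity activation, the bound in (a) first fails at depth $(1+o(1))\log(1/c)/(qc)$.

For example, take the identity activation and $c=\tau\log L/L$. If $\tau<1/q$, then $\Gamma^*=O(L^\tau)$. If $1/q<\tau<2/q$, then $\Gamma^*\ge\exp(L^{q\tau-1-o(1)})$.

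> In the example proving (b), every attention matrix equals $P_0$. The forward pass is exactly that of a linear network with mean aggregation, so the representations give no warning of the extra expansion.

## 6 Conclusion

We determined the leading exponent of gradient expansion in Frobenius-normalized residual GATs, both in the worst case and for every moment $p\ge1$ at initialization. An exponential guarantee carries over from GCNs in the first moment, and in the worst case below a critical depth. It does not carry over to higher moments or to the worst case at large depth.

**Limitation.** Theorems 1 and 2 are asymptotic in depth, and their error terms depend on the graph, the width and $c$. The events behind them are rare, so they are consistent with the successful training reported by Park and Kim. We do not show that training visits these configurations. Complete graphs, multiple heads and GELU are not covered.

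## A Missing Proofs in Section 4

In this appendix, $L$ is large and constants may depend on $G,d,\eta,c,p$. Operator norms of Jacobians are taken with respect to $\|\cdot\|_F$.

### A.1 Proof of Lemma 1

Differentiating the softmax gives $\dot P_{ij}=\sum_kP_{ij}P_{ik}(\dot s_{ij}-\dot s_{ik})$. Substitute this into $\sum_j\dot P_{ij}x_jW$, symmetrize in $j$ and $k$, and apply the chain rule. ∎

We record one consequence. Suppose that in every layer $\sigma'=1$ at all preactivations and the slope of $\phi$ in $\dot s_{ij}$ does not depend on $j$. Then $J_\ell(\mathbf 1y)=\mathbf 1y(I+W)$ for every row $y$. Splitting $\Delta$ into its mean and its centered part gives

$$
\Gamma\ge\|J\|-(1+c)^L. \tag{1}
$$

### A.2 Upper bounds in Theorems 1 and 2

Let $R=\|X^{(0)}\|_F$. Since $P$ is row-stochastic and $|\sigma(t)|\le|t|$, the rows of $X^{(\ell)}$ have norm at most $R(1+c)^\ell$.

Put $y_{jk}=(x_j-x_k)W$. For $j,k\in\mathcal N_i$ we have $P_{ij}P_{ik}\le e^{-|s_{ij}-s_{ik}|}\le e^{-\eta|y_{jk}a|}$. Lemma 1 then gives

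$$
\|J_\ell\|\le C+C\sum_{j,k}\|y_{jk}\|\,e^{-\eta|y_{jk}a|}.
$$

For $R\le1$, this is $O((1+c)^\ell)$. Hence $\Gamma^*\le e^{O(L)}(1+c)^{L^2/2}$.

Under random initialization, $a$ is independent of $y_{jk}$, and its one-dimensional marginals have bounded density. For any fixed row $y\ne0$, it follows that $\mathbb E\,\|y\|^pe^{-p\eta|ya|}\le C\|y\|^{p-1}$. Conditionally on the input and the earlier layers, $\|J_\ell\|^p$ therefore has mean at most $C(1+R)^{p-1}(1+c)^{(p-1)\ell}$. Iterating,

$$
\mathbb E[\Gamma^p\mid X^{(0)}]\le C^L(1+R)^{(p-1)L}(1+c)^{(p-1)L^2/2}. \tag{2}
$$

For $p=1$, this gives $\mathbb E\,\Gamma\le C^L$. For general $p$, use the Gaussian moment bound $\mathbb E(1+R)^{O(L)}\le L^{O(L)}$. ∎

### A.3 Two facts about the graph

Nodes $i,j$ are *twins* if $\mathcal N_i=\mathcal N_j$. The equivalence classes of this relation are called *classes*, and every neighborhood is a union of classes. A vector in $\mathbb R^N$ is *class-constant* if it is constant on each class.

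**Lemma 3.** *There are distinct classes $U,M$ and a class-constant $h\in\{0,\dots,N\}^N$ with the following properties.*

1. *For $i\in U$, the maximizers of $h$ on $\mathcal N_i$ are exactly $U\cup M$.*
2. *For $i\notin U$, the maximizers of $h$ on $\mathcal N_i$ form one class other than $U$. One can choose a maximizer $\pi(i)$ for each such $i$, and a node $r\notin U$, so that $\pi(r)=r$ and $\pi^N(i)=r$.*

*Proof.* We first claim that every non-complete graph has a node $u$ and a nonempty connected set $K$, disjoint from $\mathcal N_u$, such that each node of $\mathcal N_u$ is a twin of $u$ or has a neighbor in $K$. This is the existence of a *moplex* (Berry and Bordat, 1998), and we include a proof by induction on the number of nodes.

Take a maximal nonempty connected set $K_0$ for which the set $T$ of nodes neither in nor adjacent to $K_0$ is nonempty. Let $S$ be the set of remaining nodes. By maximality, each node of $S$ is adjacent to all of $T$. If $T$ is a clique, take any $u\in T$ and $K=K_0$. Otherwise take the pair $(u,K)$ given by induction for the graph induced on $T$. Twins in that graph are twins in the whole graph, and each node of $S$ is adjacent to $K$. This proves the claim.

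Contracting the classes of $G$ gives a connected non-complete graph with no distinct twins. It suffices to treat this graph and lift $h$, choosing one representative per class for the values of $\pi$. Take $u$ and $K$ from the claim. List the nodes other than $u$, starting with $K$, continuing with the neighbors of $u$, and ending with the rest. This can be done so that every node except the first, $r$, has an earlier neighbor.

Let $m$ be the first listed neighbor of $u$. Let $h$ decrease strictly along the list, and set $h_u=h_m$. Property 1 holds with $U=\{u\}$ and $M=\{m\}$. Every neighbor of $u$ has a neighbor in $K$, which outranks $u$. So each $i\ne u$ has a unique maximizer, which differs from $u$ and precedes $i$ unless $i=r$. ∎

Fix $u\in U$ and $m\in M$. Also fix a class-constant $f$ with $\|f-h\|_\infty\le1/4$ whose values $f_T$ on the classes $T$ are linearly independent over $\mathbb Q$. For $s\in\mathbb R^N$, let $P(s)$ be the attention matrix with scores $s_{ij}=s_j$. Twins have equal rows in $P(s)$.

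**Lemma 4.** *For every $t_0>0$, the vectors $P(tf)f$ with $0<t<t_0$ span the class-constant vectors.*

*Proof.* Introduce a variable $w_T$ for each class. For a class $S$ with neighborhood $\mathcal N_S$, define the linear forms

$$
A_S=\sum_{T\subseteq\mathcal N_S}|T|f_Tw_T,\qquad B_S=\sum_{T\subseteq\mathcal N_S}|T|w_T.
$$

On $S$, the vector $P(tf)f$ equals $A_S/B_S$ evaluated at $w_T=e^{tf_T}$.

Suppose $\sum_S\gamma_SA_S/B_S$ vanishes along this curve. Then so does the polynomial $\sum_S\gamma_SA_S\prod_{T\ne S}B_T$. Distinct monomials become exponentials in $t$ with distinct rates, so the polynomial is zero. Thus $B_S$ divides $\gamma_SA_S\prod_{T\ne S}B_T$.

The form $B_S$ divides no other $B_T$, because their supports differ. Since $G$ is connected and not complete, $\mathcal N_S$ contains at least two classes. These have different values of $f$, so $B_S$ does not divide $A_S$ either. Hence $\gamma_S=0$ for every $S$. ∎

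### A.4 Preparing the features

Call a layer *positive* at $X$ if all arguments of $\phi$ and $\sigma$ are positive. Near such a point, the layer is the smooth map $X\mapsto X+P(XWa)XW$. Set

$$
\varepsilon=L^{-2},\qquad H=L^5,\qquad Q=L^{20},\qquad \delta=L^{-N-10}.
$$

Call $X$ *ready* if its entries are positive, $\|X\|_F\le e^L$, $\min_ix_{i1}\ge\max_j\|x_j\|/L$, and

$$
\|X-\mathbf 1y-Q\mathbf 1_Ue_1-Hfe_2\|_F\le\delta\quad\text{for some row }y. \tag{3}
$$

**Lemma 5.** *There is $L_0=O(\log L)$ such that, with probability at least $e^{-O(\log^4L)}$, the input has norm at most one, the first $L_0$ layers are positive, $X^{(L_0)}$ is ready, and $\|(J_{L_0-1}\cdots J_0)^{-1}\|\le e^{O(\log^2L)}$.*

*Proof.* We build one trajectory and then perturb it. Say that a channel *holds* $\chi\in\mathbb R^N$ if it equals $\chi$ plus a constant vector.

Let $\beta=\min\{1/2,\,c/(2\sqrt d)\}$. Start from $B_0\mathbf 1(1,\dots,1)+R_0fe_2$. The constants $B_0,R_0>0$ are chosen so that this input has norm at most $1/2$ and $R_0\|f\|_\infty\le B_0/2$. We maintain the following invariant.

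- Channel 4 is constant, with value $B\ge B_0$.
- Channels $2,\dots,d$ have entries in $[B/2,\,3B/2]$.
- Channel 1 has entries in $[B/2,\,(c+\beta)B/\beta]$.

*One layer.* Suppose channel $j\in\{2,3\}$ holds $Rf$ with $R\ge R_0$. Let $k\in\{1,2,3\}\setminus\{j\}$, $\beta/6\le|\gamma|\le\beta/3$ and $0<t<t_0$. Take

$$
W=\gamma e_j^\top e_k+e_4^\top(\beta',\beta,\dots,\beta),\qquad a=\frac{t}{\gamma R}e_k^\top,\qquad b=\frac12e_4^\top,
$$

where $\beta'\in[\beta,c]$ makes $\|W\|_F=c$. The constant $t_0$ is chosen so that $\|a\|\le\beta/(4(c+\beta))$ always holds.

Since $|\gamma x_{ij}|\le\beta B/2$, the entries of $XW$ lie in $[\beta B/2,(c+\beta)B]$. Outside channel 1, they lie in $[\beta B/2,3\beta B/2]$. The arguments of $\phi$ are at least $\beta B/4$. So the layer is positive, and the invariant persists with $B$ replaced by $(1+\beta)B$.

The vector $XWa$ is $tf$ plus a constant. The layer therefore adds $\gamma R\,P(tf)f$ to what channel $k$ holds, and it adds only constants to the other channels.

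By Lemma 1, its Jacobian is block triangular when channel 4 is ordered first and channel $k$ last. The diagonal blocks are identities, except for $I+\beta P$ in channel 4. That block has a bounded inverse because $\beta\le1/2$.

*The trajectory.* Fix a basis from Lemma 4. Every bounded real number is a sum of boundedly many allowed values of $\gamma$. Hence $O(1)$ layers can add $R\chi$ to what channel $k$ holds, for any class-constant $\chi$ with $\|\chi\|_\infty\le2N+1$.

In particular, for $\rho\in[1/2,2]$ with $\rho R\ge R_0$, we can change the multiples of $f$ held by channels 2 and 3 as follows:

$$
(R,0)\to(R,R)\to(\rho R,R)\to(\rho R,0).
$$

Use these moves to raise $R$ from $R_0$ to $Q$. Then add $Q\mathbf 1_U$ to channel 1, and lower $R$ to $H$. This takes $L_0=O(\log L)$ layers and gives (3) with zero error. All states have norm $L^{O(1)}$, so each layer Jacobian has an inverse of norm $L^{O(1)}$.

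*Perturbation.* Allow the input and the parameters of these layers to move by at most $\zeta=e^{-\log^3L}$. This event has probability $\zeta^{O(L_0)}$. Near the trajectory, the smooth layer map has first and second derivatives of size $L^{O(1)}$ in all its variables. The states and layer Jacobians therefore move by at most $L^{O(L_0)}\zeta$, which is smaller than every power of $1/L$. Positivity and the inverse bounds persist, and (3) holds. The other conditions for readiness follow from the invariant. ∎

### A.5 One near-tie per layer

**Lemma 6.** *Apply $n\le L$ independent random layers to a ready state. With probability at least $L^{-O(n)}(1+c)^{-n(n-1)/2}$, all of them are positive and the product of their Jacobians has norm at least $(1+c)^{n(n-1)/2}$.*

*Proof.* For the current state and layer, define

$$
z=x_u-x_m,\qquad g=zW,\qquad \omega=Wa,\qquad w_i=x_i-x_r-H(f_i-f_r)e_2\quad(i\notin U).
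$$

A superscript $+$ marks the same quantity one layer later. Call the layer *good* if it satisfies the following conditions.

- **(G1)** All entries of $W$ are positive. Also $W_{22}\in[\varepsilon,2\varepsilon]$, $W_{12}\le3\varepsilon$ and $|W_{12}-cz_2/z_1|\ge\varepsilon$. Every entry other than $W_{11},W_{12},W_{22}$ is at most $\delta$.
- **(G2)** The entries of $b$ are nonnegative, with $b_1\ge1/2$. Also $a_2\in[1/4,1/2]$, and $a_k\in[0,\delta]$ for $k\ge3$.
- **(G3)** $ga\in[\log L,\,1+\log L]$.

We show by induction that the following hold as long as all layers are good. They hold at a ready state.

- **(I1)** $\|w_i\|\le H/\sqrt L$ for $i\notin U$.
- **(I2)** $z_1\ge Q/2$, and $|z_k|\le z_1/L$ for $k\ge2$.
- **(I3)** Rows of twins differ by at most $2\delta$ in norm.
- **(I4)** All entries are positive, and $\min_ix_{i1}\ge\max_j\|x_j\|/(2L)$.

The implied constants below come only from these explicit conditions, so they are uniform over the layers.

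*Step 1: a good layer is positive.* By (G1), $W_{11}=c-O(\varepsilon^2)$. Together with (I2), this gives

$$
g_1=(c+O(\varepsilon^2))z_1,\qquad g_2=(W_{12}+O(\varepsilon/L))z_1,\qquad g_k=O(\delta z_1)\quad(k\ge3). \tag{4}
$$

Conditions (G2) and (G3) now force $a_1=O(\varepsilon)$. Hence

$$
\omega_1=O(\varepsilon),\qquad \omega_2\in[\varepsilon/5,\,2\varepsilon],\qquad \omega_k=O(\delta)\quad(k\ge3). \tag{5}
$$

By (I4), $x_iWb\ge W_{11}\max_j\|x_j\|/(4L)$, which exceeds every $|x_j\omega|$. The entries of $PXW$ are positive because those of $X$ and $W$ are. So the layer is positive.

*Step 2: the attention pattern.* For $i\notin U$, (I1) and (5) give

$$
x_i\omega=x_r\omega+H\omega_2\big(f_i-f_r+O(L^{-1/2})\big).
$$

For $i\in U$, (G3) and (I3) give $x_i\omega=x_m\omega+O(\log L)$, and $h_i=h_m$. Recall that $h$ is integer-valued, $\|f-h\|_\infty\le1/4$ and $H\omega_2\ge L^3/5$. It follows that $P_{ij}\le e^{-L^2}$ unless $j$ maximizes $h$ on $\mathcal N_i$.

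All features have size at most $e^{O(L)}$. Lemma 3 and (I3) therefore yield

$$
(PX)_i=x_{\pi(i)}+O(\delta)\quad(i\notin U),\qquad (PX)_i=x_m+\alpha z+O(\delta)\quad(i\in U), \tag{6}
$$

where $\alpha=\sum_{j\in U}P_{uj}$. By (G3), both $1-\alpha$ and $\bar\alpha=\sum_{j\in M}P_{uj}$ are $\Theta(1/L)$.

*Step 3: the invariants persist.* Twins receive equal updates, which preserves (I3).

The quantity $\min_ix_{i1}$ grows by a factor of at least $1+W_{11}$, and $\max_j\|x_j\|$ by at most $1+c$. Over at most $L$ layers, their ratio keeps a fraction $1-O(L\varepsilon^2)$ of its initial value. This gives (I4).

By (6), $w_i^+=w_i+(x_{\pi(i)}-x_r)W+O(\delta)$, and $\|x_{\pi(i)}-x_r\|=O(H)$. Therefore

$$
|w_{i1}^+-w_{i1}|\le c|w_{\pi(i)1}|+O(\delta H),\qquad |w_{ik}^+-w_{ik}|=O(\varepsilon H)\quad(k\ge2).
$$

Summing over the layers so far gives $|w_{ik}|=O(H/L)$ for $k\ge2$. If $A_i$ is the largest value of $|w_{i1}|$ so far, it also gives $A_i\le cLA_{\pi(i)}+O(L\delta H)$. Since $A_r=0$ and $\pi^N(i)=r$, we get $A_i=O(L^N\delta H)=o(1)$. This proves (I1).

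Finally, (6) gives

$$
z^+=z+\alpha g+O(H). \tag{7}
$$

By (4), $z_1^+=(1+c+O(1/L))z_1$. For $k\ge2$, we have $|z_k^+|\le z_1/L+O(\varepsilon z_1)\le z_1^+/L$. This proves (I2). It also shows that after $t\le L$ good layers,

$$
z_1=\Theta\big(Q(1+c)^t\big). \tag{8}
$$

*Step 4: probability.* Condition on the current state. On the hemisphere $W_{11}>0$, the other entries of $W$ have a joint density bounded below. Condition (G1) allows them a set of volume at least $\varepsilon^2\delta^{d^2-3}$. The condition on $b$ has constant probability.

Given $W$ and $a_2,\dots,a_d$, condition (G3) allows $a_1$ an interval of length $1/g_1$. The resulting vectors $a$ lie in the unit ball, since $a_1=O(\varepsilon)$. So a layer is good with conditional probability at least $L^{-O(1)}/z_1$. Multiplying these bounds and using (8) gives the stated probability.

*Step 5: each Jacobian has a dominant rank-one part.* In a positive layer, $\dot s_{ij}-\dot s_{ik}=(\Delta_j-\Delta_k)\omega$. Pairs $(j,k)$ that contain a non-maximizer of $h$, or that consist of twins, contribute $O(\delta)\|\Delta\|_F$ to the attention term. The remaining pairs occur for $i\in U$ and have one node in $U$ and one in $M$. Thus

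$$
J_\ell\Delta=\psi(\Delta)\,\mathbf 1_Ug+E\Delta,\qquad \psi(\Delta)=\sum_{j\in U,\,k\in M}P_{uj}P_{uk}(\Delta_j-\Delta_k)\omega, \tag{9}
$$

with $\|E\|=O(1)$ and $\|\psi\|=O(1)$. For every row $y$, we have $\psi(\mathbf 1_Uy)=\alpha\bar\alpha\,y\omega$.

*Step 6: successive layers align.* Consider two consecutive good layers. The row $g/g_1-z^+/z_1^+$ has first coordinate zero, and all its coordinates are $O(1)$. By (7), its second coordinate is

$$
\frac{z_1}{z_1+\alpha g_1}\Big(\frac{g_2}{g_1}-\frac{z_2}{z_1}\Big)+O(H/Q).
$$

By (4) and (G1), this has absolute value $\Omega(\varepsilon)$.

Multiply the row by $\omega^+$ and use (5). Since $z^+\omega^+/z_1^+=O(\log L/Q)$ by (G3), we obtain $|g\omega^+|=\Omega(\varepsilon^2g_1)$. For $\xi=\mathbf 1_Ug/\|\mathbf 1_Ug\|_F$, this gives

$$
|\psi^+(\xi)|=\Omega(L^{-5}). \tag{10}
$$

We finish with a standard invariant cone argument. Suppose $\|\Delta\|_F=1$ and $|\psi(\Delta)|\ge L^{-6}$. The first term in (9) then has norm at least $L^{-6}g_1=\Omega(L^{14})$. Hence

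$$
\|J_\ell\Delta\|_F\ge L^{-7}z_1,\qquad \frac{J_\ell\Delta}{\|J_\ell\Delta\|_F}=\pm\xi+O(L^{-14}).
$$

By (10), the normalized image satisfies the same hypothesis at the next layer.

At the first layer, the hypothesis holds for $\Delta=\mathbf 1_Ue_2/\sqrt{|U|}$, because $\psi(\Delta)=\Omega(L^{-3})$. The product of the Jacobians thus has norm at least the product of the factors $L^{-7}z_1$. By (8), this is at least $(1+c)^{n(n-1)/2}$. ∎

### A.6 Proofs of Lemma 2 and Theorems 1 and 2

Apply Lemma 5, followed by Lemma 6 with $n=L-L_0$. Both events occur with probability at least $(1+c)^{-L^2/2}L^{-O(L)}$, and then

$$
\|J\|\ge e^{-O(\log^2L)}(1+c)^{n(n-1)/2}\ge(1+c)^{L^2/2}L^{-O(L)}.
$$

All layers are positive, so (1) applies. This proves Lemma 2.

The event is nonempty, which gives the lower bound in Theorem 1. Its contribution to $\mathbb E\,\Gamma^p$ gives the lower bound in Theorem 2. The upper bounds were proved in Appendix A.2.

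It remains to treat the squared loss, whose input gradient is $J^\top(X^{(L)}-Y)$. Its similarity measure is at most $\Gamma\cdot\big(\sqrt N(1+c)^L\|X^{(0)}\|_F+\|Y\|_F\big)$, so (2) gives the upper bound. Conversely, convexity and the symmetry of $Y$ give

$$
\mathbb E_Y\,\mu\big(J^\top(X^{(L)}-Y)\big)^p\ge\mathbb E_Y\,\mu(J^\top Y)^p\ge\mathbb E_Y|\langle Y,J\Delta\rangle|^p,
$$

where $\Delta$ is a centered unit matrix attaining $\Gamma$. The inner product is Gaussian with standard deviation $\Gamma$, so the right side is a positive constant times $\Gamma^p$. ∎

## B Missing Proofs in Section 5

In this appendix, constants depend only on $G,d,\eta$.

### B.1 Proof of Theorem 3(a)

Define $\|X\|_D^2=\sum_i|\mathcal N_i|\,\|x_i\|^2/\sum_i|\mathcal N_i|$. As in Oono and Suzuki (2020), measure the distance to constant features by $\nu(X)=\min_y\|X-\mathbf 1y\|_D$.

The matrix $P_0$ is self-adjoint in this norm. It has operator norm one and satisfies $\nu(P_0X)\le q\nu(X)$. We also have $\nu(\sigma(XW))\le c\,\nu(X)$.

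Write $\nu_\ell=\nu(X^{(\ell)})$. Scores within one row differ by $O(c\nu_\ell)$, so $\|P-P_0\|=O(c\nu_\ell)$. Using $(P-P_0)\mathbf 1=0$ and Lemma 1, we find a constant $C_1$ with

$$
\nu_{\ell+1}\le(1+qc)(1+C_1c^2\nu_\ell)\,\nu_\ell,\qquad \|J_\ell\|_D\le(1+c)(1+C_1c^2\nu_\ell).
$$

We have $\nu_0\le1$. If $\nu_k\le2(1+qc)^k$ for all $k<\ell\le L$, then

$$
\sum_{k<\ell}C_1c^2\nu_k\le2C_1\Lambda/q\le\log2
$$

when $\kappa$ is small. Hence $\nu_\ell\le2(1+qc)^\ell$, and the induction continues. At $\ell=L$, the same sum gives $\|J\|_D\le2(1+c)^L$. Equivalence of norms completes the proof. ∎

### B.2 Proof of Theorem 3(b)

Choose a unit vector $v$ with $P_0v=\lambda v$ and $|\lambda|=q$. It has entries of both signs. For a threshold $\vartheta$ different from all $v_i$, define

$$
K_{ij}=\phi'(v_i-\vartheta)\,(P_0)_{ij}\,(v_j-\lambda v_i),\qquad \operatorname{tr}K=(1-\lambda)\sum_i\frac{\phi'(v_i-\vartheta)\,v_i}{|\mathcal N_i|}.
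$$

Because $\eta<1$, the trace changes when $\vartheta$ crosses $\min_iv_i$. Fix $\vartheta$ with $\operatorname{tr}K\ne0$.

Let $n=\lceil1/c\rceil$. For small $c$, the bounds on $\Lambda$ imply $L\ge n$ and $cL=O(\log(1/c))$. Start from $X^{(0)}=\frac12ve_1+\frac1{2\sqrt N}\mathbf 1e_3$. Every state will have the form $vz+y\mathbf 1e_3$, with $z\in\operatorname{span}(e_1,e_2)$ and a scalar $y>0$.

*The first $L-n$ layers.* Take $W=\operatorname{sign}(\lambda)\,c\,e_1^\top e_1$ and $a=b=0$. Each layer is linear, multiplies $z$ by $1+qc$, and has $\log|\det J_\ell|\ge N\log(1-c)$. At the end, $\|z\|=\Theta(\Lambda/c)$.

*The last $n$ layers.* Let $o_1=z/\|z\|$, and complete it to an orthonormal basis $o_1,o_2$ of $\operatorname{span}(e_1,e_2)$. Take

$$
W=\frac c{\sqrt3}\big(o_1^\top o_2+o_2^\top o_1+e_3^\top e_3\big),\qquad a=t\,o_1^\top,
$$

where $t$ is a small constant with the sign of $\operatorname{tr}K$. Then

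$$
x_iW=\frac c{\sqrt3}\big(\|z\|v_io_2+ye_3\big),
$$

so $XWa=0$. Choose $b$ in the unit ball so that $XWb$ is a positive multiple of $v-\vartheta\mathbf 1$. No score is at the kink, and $P=P_0$.

The state keeps its form. Each layer multiplies $\|z\|$ by a factor in $[1,1+c]$, so $\|z\|=\Theta(\Lambda/c)$ throughout. By Lemma 1, $J_\ell=I+E$ with

$$
E\Delta=P_0\Delta W+\frac{tc^2\|z\|}{3}\,K\Delta\,o_2^\top o_2.
$$

Therefore $\operatorname{tr}E\ge\Omega(|t|c\Lambda)-O(c)$ and $\|E\|=O(c+|t|c\Lambda)$.

For complex $|\zeta|\le1/2$, we have $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$. Since $c\Lambda\le1$, we can fix $|t|$ small enough that, for small $c$, $\|E\|\le1/2$ and

$$
\log|\det J_\ell|\ge\operatorname{tr}E-Nd\|E\|^2\ge\Omega(c\Lambda)-O(c).
$$

Summing over all layers gives $\log|\det J|\ge\Omega(\Lambda)-O(\log(1/c))$. Now $\|J\|\ge|\det J|^{1/(Nd)}$, inequality (1) applies, and $(1+c)^L=c^{-O(1)}$. Taking $C$ large and $\kappa$ small yields $\Gamma\ge\exp(\kappa\Lambda)$. ∎
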